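# The Price of Noise in Optimal Decision Tree and Adaptive Submodular Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Optimal Decision Tree with Noise (ODTN), one of $m$ hypotheses must be identified with certainty, using tests whose outcomes may be random and cannot be resampled. Adaptive Submodular Ranking with Noise (ASRN) generalizes this task to covering an unknown submodular function. Jia, Navidi, Nagarajan and Ravi gave an $O(\min\{c\log|\Omega|,r\}+\log\frac m\varepsilon)$-approximation, where $r$ and $c$ bound the number of noisy outcomes per test and per hypothesis, $\Omega$ is the outcome set, and $\varepsilon$ is the separability. We show that the right dependence on $r$ is logarithmic. For every fixed $\delta>0$, we approximate ASRN within $O(\log\frac{r+2}{\varepsilon})+\delta\ln m$, and ODTN within $\max\{\ln m,\,40\ln(2r+1)\}+\delta\ln m+O_\delta(1)$. Thus ODTN has the optimal leading constant $1$ even with polynomially many noisy outcomes per test. Unless 3SAT has randomized $2^{N^{o(1)}}$-time algorithms, both noise terms are necessary up to their constants. In particular, unrestricted noise makes ODTN hard to approximate within $1.1\ln m$, and hence strictly harder than the noiseless problem.

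## 1 Introduction

In the *Optimal Decision Tree* (ODT) problem, a hidden hypothesis is drawn from a known prior on $m$ candidates. We perform tests one at a time until only one candidate is consistent with the outcomes, and we wish to minimize the expected number of tests. This is a basic model of diagnosis and of active learning.

A hypothesis often fails to determine the outcome of a test. Jia et al. (2024) model this by *persistent* noise: some entries of the test-hypothesis matrix are random, and each is drawn only once. They study the resulting problem, ODTN, through a more general covering problem, ASRN. Their main theorem gives the approximation ratio
$$O\Big(\min\{c\log|\Omega|,\ r\}+\log\frac m\varepsilon\Big).\tag{1}$$
The first term can be polynomial in $m$, while the lower bounds they invoke are logarithmic and come from noiseless instances. This leaves open how much noise can be tolerated at no loss, and whether noise ever makes these problems harder to approximate. We address both questions.

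### 1.1 Contributions

Throughout, $\rho:=\min\{m,2r+1\}$, and $\delta\in(0,1]$ is any fixed constant. As in Jia et al. (2024), tests have unit cost. Our algorithms are deterministic and allow each noisy entry its own distribution.

1. **ASRN.** We obtain the ratio $25\ln\rho+14\ln\frac1\varepsilon+\delta\ln m+19$ (Theorem 7). This improves both terms of (1). The noise term drops from $r$ to $\log r$, and the coefficient of $\ln m$ becomes arbitrarily small.

2. **ODTN.** We obtain the ratio $\max\{\ln m,40\ln\rho\}+\delta\ln m+O(\delta^{-2})$ (Theorem 9). The two logarithms combine by a maximum rather than a sum. So for all $r\le m^{1/40}$ the leading constant is arbitrarily close to $1$, which is optimal even without noise.

3. **Hardness Caused by Noise.** A single reduction gives two lower bounds (Theorem 13).
   - **ASRN** is hard to approximate within $0.7\ln m$, even with $\varepsilon=1$, a uniform prior and fair-coin noise. By item 1, no bound of this form holds when $r=m^{o(1)}$.
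   - **ODTN** is hard to approximate within $1.1\ln m$. By item 2, the approximation threshold therefore changes as $r$ grows polynomially.

The table shows the resulting bounds on the best achievable coefficient of $\ln m$, for constants $\beta\in[0,1]$ and $\gamma\ge0$ (Corollary 14).

| Instances | Lower bound | Upper bound |
|---|---|---|
| ASRN, $r\le m^\beta$, $1/\varepsilon\le m^\gamma$ | $\max\{0.7\beta,\gamma\}$ | $25\beta+14\gamma$ |
| ODTN, $r\le m^\beta$ | $\max\{1,1.1\beta\}$ | $\max\{1,40\beta\}$ |

We do not determine the exact constants, and the exponents of our running times depend on $\delta$. The $1.1\ln m$ bound uses multiway tests and non-uniform noise distributions. We do not know whether it holds for binary tests with fair coins.

### 1.2 Related Work

The closest work is Jia et al. (2024). Besides (1), they give an $O(\log m)$-approximation with a small error probability for ODTN instances with $O(\sqrt m)$ deterministic outcomes per test. Earlier, Golovin et al. (2010) handled noise by enumerating its realizations. Chen et al. (2015) and Gan et al. (2021) study information maximization and bounded-error testing, with guarantees that depend on separation parameters of the noise.

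Without noise, Navidi et al. (2020) gave an $O(\log\frac m\varepsilon)$-approximation for adaptive submodular ranking. For ODT with arbitrary costs, Zhuo and Nagarajan (2025) proved the ratio $8(1+\ln m)$, and Szyfelbein (2026) gave another simple logarithmic algorithm. Logarithmic hardness is due to Chakaravarthy et al. (2011). For uniform priors, Li et al. (2020) proved the ratio $O(\log m/\log\mathrm{OPT})$.

We use several ideas from earlier work.

- The relative coverage score is due to Azar and Gamzu (2011).
- The comparison with one path of the optimal tree, the *stem*, follows Navidi et al. (2020). Our Lemma 1 is the charging argument of Al-Thani et al. (2022) and Zhuo and Nagarajan (2025).
- Jia et al. (2024) observed that minority outcomes shrink the scenario set geometrically, up to an additive $O(r)$. They also related ODTN to stochastic set cover.
- Li et al. (2020) separated balanced from unbalanced tests and searched exhaustively near the root.
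- Measuring information against a reference distribution is familiar from Russo and Van Roy (2016) and Foster et al. (2021).
- Our reduction starts from the layered form of parallel repetition of Dinur et al. (2005).

## 2 Preliminaries

An **ASRN instance** has elements $[n]$, a finite outcome set $\Omega$, and scenarios $[m]$ with prior probabilities $\pi_i>0$. Each pair $(i,e)$ has a known distribution $P_{i,e}$ on $\Omega$. A target $\bar i$ is drawn from $\pi$. Given $\bar i$, the outcomes $X_e\sim P_{\bar i,e}$ are drawn independently, once and for all. Selecting $e$ costs $1$ and reveals $X_e$.

The entry $(i,e)$ is *noisy* if $P_{i,e}$ is not a point mass. The *row uncertainty* $r$ is the largest number of noisy entries of any element. In the basic model of Jia et al. (2024), every noisy entry is uniform on $\Omega$.

Scenario $i$ is *consistent* with $\psi\subseteq[n]\times\Omega$ if $P_{i,e}(o)>0$ for all $(e,o)\in\psi$. Each scenario has a monotone submodular function $f_i:2^{[n]\times\Omega}\to[0,1]$, given by a value oracle. It satisfies $f_i(\emptyset)=0$, and it equals $1$ on every complete outcome vector consistent with $i$. The *separability* $\varepsilon$ is the smallest positive marginal value of any $f_i$. The *cover time* of a policy is the number of selections until $f_{\bar i}$ equals $1$ on the observed pairs. The minimum expected cover time is $\mathrm{OPT}$.

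In **ODTN**, scenarios are called hypotheses, elements are called tests, and $m\ge2$. Any two hypotheses are assumed to have disjoint supports on some test. The value $f_i(\psi)$ is the fraction of $[m]\setminus\{i\}$ that is inconsistent with $\psi$. The cover time is then the first time that only one hypothesis is consistent.

An algorithm computes the next element from the observations so far. We fix a deterministic optimal policy $\Phi^*$, extended so that it selects every element exactly once on any outcome sequence. Let $C^*\le n$ be its cover time on the same $(\bar i,X)$ that our algorithm faces.

**Definition (States).** For a set $\psi$ of observations, the *live set* $A=A(\psi)$ consists of the scenarios $i$ that are consistent with $\psi$ and have $f_i(\psi)<1$. A policy *visits* the state $\psi$ if at some time its observations are $\psi$ and the target is uncovered.

The cover time equals the number of states visited. A node $\psi$ of a deterministic policy is visited exactly when $X$ agrees with $\psi$ and $\bar i\in A$. We write $\Pr_\psi$ and $\mathbb E_\psi$ for conditioning on this event. Under $\Pr_\psi$, the target has the distribution $p_i\propto\pi_i\prod_{(e,o)\in\psi}P_{i,e}(o)$ on $A$. When working at $\psi$, we replace $P_{i,e}$, for each selected $e$, by the point mass on its observed outcome. With this convention, the outcomes given $\bar i$ are still independent with distributions $P_{\bar i,e}$.

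**Definition (Measures of Progress).** Fix a state $\psi$ and an element $e$.

- The *coverage gain* is $G(e)=\mathbb E_\psi[\Delta_{\bar i}(e,X_e)]$, where
$$\Delta_i(e,o)=\frac{f_i(\psi\cup\{(e,o)\})-f_i(\psi)}{1-f_i(\psi)}\in[0,1].$$
- The *information gain* is $I(e)=\sum_{i\in A}p_i\,\mathrm{KL}(P_{i,e}\|Q_e)$, where $Q_e=\sum_{i\in A}p_iP_{i,e}$.
- The *majority outcome* $o_e$ is an outcome consistent with the largest number of live scenarios. Let $d(e)$ be the number of live scenarios inconsistent with it. Any other outcome is an *escape*, and $\lambda(e)=\Pr_\psi[X_e\ne o_e]$.

The quantities $G,I,d,\lambda$ vanish on selected elements, and our algorithms maximize them over unselected ones. The *stem* at $\psi$ is the path of $\Phi^*$ on which each element $e$ returns $o_e$. By monotonicity and submodularity, for $i\in A$,
$$f_i(\psi')=1\quad\Longrightarrow\quad\sum_{(e,o)\in\psi'}\Delta_i(e,o)\ge1.\tag{2}$$

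## 3 The ASRN Problem with Arbitrary Noise Level

The algorithm first shrinks the live set to $\rho$ scenarios, which turns out to be cheap. It then uses information gain, whose total is at most $\ln\rho$ from that point on. The proofs for this section are in Appendix A.

### 3.1 Scores and Charging

**Definition (Valid Score).** A number $s\ge0$ is *valid* at $\psi$ if $\Pr_\psi[C^*\le b]\le bs$ for all $b\ge0$.

It suffices to check this for integers $b\le n$.

**Lemma 1 (Charging).** *Mark some states of a deterministic policy, and give each marked state a valid score. Let $M>0$. Suppose that from every marked state $\psi$, the expected total score of the marked states visited from then on, including $\psi$, is at most $M$. Then the number $V$ of marked states visited satisfies*
$$\mathbb E[V]\le4M\cdot\mathbb E\big[C^*\mathbf 1\{V\ge1\}\big].$$

### 3.2 Many Live Scenarios

Fix an integer $K\ge2$. Call $e$ *balanced* if $d(e)\ge|A|/K$. A balanced element shrinks the live set whatever its outcome. An escape on an unbalanced element shrinks it much more.

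**Lemma 2 (Few Balanced Steps and Escapes).** *On every run, consider the steps taken while $|A|>\rho$. At most $K\ln m$ of them select a balanced element. At most $1+\log_Km$ of them select an unbalanced element and escape.*

**Lemma 3 (Stem Score).** *At every state, $\max_e\big(G(e)+\lambda(e)\big)$ is valid.*

The additive cost $K\ln m$ matters only when $\mathrm{OPT}$ is small. An exhaustive opening takes care of this case.

**Lemma 4 (Opening).** *For fixed $K$, one can compute in polynomial time a policy for the first $K^2$ steps with the following properties. Its expected cost is at most $\mathrm{OPT}$, and it leaves the target uncovered with probability at most $\mathrm{OPT}/K^2$.*

### 3.3 Few Live Scenarios

Once $|A|\le\rho$, an escape may eliminate very few scenarios. We therefore replace the stem by a random path of $\Phi^*$, with outcomes drawn from the distributions $Q_e$.

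**Lemma 5 (Information Score).** *At every state, $\max_e\big(\frac72G(e)+\frac{25}4I(e)\big)$ is valid.*

**Lemma 6 (Total Gains).** *From any state $\psi$ and under any deterministic policy, the expected sum of $I$ over the remaining selections is at most $\ln|A(\psi)|$. The expected sum of $G$ is at most $1+\ln\frac1\varepsilon$. In ODTN, it is also at most $1+\ln|A(\psi)|$.*

### 3.4 The Algorithm

**Algorithm 1 (ASRN).**

0. Run the opening of Lemma 4.
1. While $|A|>\rho$: select a balanced element if there is one, and otherwise an element maximizing $G(e)+\lambda(e)$.
2. While $A\ne\emptyset$: select an element maximizing $\frac72G(e)+\frac{25}4I(e)$.

**Theorem 7 (Approximation Algorithm for ASRN).** *For every fixed $\delta\in(0,1]$ there is a $K$ for which Algorithm 1 runs in polynomial time and has approximation ratio at most*
$$25\ln\rho+14\ln\tfrac1\varepsilon+\delta\ln m+19.$$

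## 4 ODTN with Polynomially Many Unknowns

Two kinds of work can be expensive in ODTN. Certifying a hypothesis that is already very likely is a set cover problem, and it loses a factor $\ln m$. Finding the target among $\rho$ noisy candidates loses a factor $O(\log\rho)$.

We arrange that a run rarely pays both. While the live set is large, we use the set cover rule only when one hypothesis is so likely that the search among noisy candidates will probably never be needed. In all other unbalanced states, seeking an escape is enough.

Fix $\eta\in(0,\frac14]$. At a given state, let
$$d=\max_ed(e),\qquad\lambda=\max_e\lambda(e),\qquad B=\frac{|A|-1}{d}.$$
At most one hypothesis is consistent with the whole stem. Hence $nd\ge|A|-1$, so $d\ge1$ and $B\le n$.

**Algorithm 2 (ODTN).** Stop as soon as only one hypothesis is consistent.

0. Run the opening of Lemma 4.
1. While $|A|>\rho$, apply the first rule that fits:
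   - *Balanced step.* If some test is balanced, select it.
   - *Covering step.* If $\max_ip_i\ge1-\eta^2$ and $\lambda B\le\eta$, select a test maximizing $d(e)$.
   - *Escape step.* Otherwise, select a test maximizing $\lambda(e)$.
2. Let $i$ be the most likely hypothesis at this point. While $p_i\ge1-\eta$, select a test $e$ maximizing the expected number of live hypotheses eliminated by an outcome drawn from $P_{i,e}$.
3. Until the end, select a test maximizing $\frac72G(e)+\frac{25}4I(e)$.

For Stage 2 we use the following special case of a known result.

**Theorem 8 (Hellerstein et al., 2021).** *Consider independent random subsets of a $k$-element set, with known distributions, whose union is always the whole set. Selecting a subset costs $1$ and reveals it. The policy that always maximizes the expected number of newly covered elements has expected cost at most $1+\ln k$ times that of any adaptive policy that covers the set.*

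We charge Stage 3 to the runs that reach it, and the covering steps to the runs that do not. This gives the following result, proved in Appendix B.

**Theorem 9 (Approximation Algorithm for ODTN).** *For every fixed $\delta\in(0,1]$ there are $\eta$ and $K$ for which Algorithm 2 runs in polynomial time, always identifies the target, and has approximation ratio at most*
$$\max\{\ln m,\ 40\ln\rho\}+\delta\ln m+O(\delta^{-2}).$$

## 5 Hardness Caused by Noise

**Assumption H.** 3SAT on inputs of size $N$ has no bounded-error randomized algorithm with running time $2^{N^{o(1)}}$.

This follows from the randomized Exponential Time Hypothesis.

In our instances, tests are arranged in levels. A test is informative only if it makes correct guesses about hidden symbols at all lower levels. If the underlying formula is satisfiable, earlier outcomes supply these guesses. Otherwise the guesses are almost always blind, and information arrives at a bounded rate.

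### 5.1 A Layered Game

A 3SAT-5 formula has three distinct variables in each clause, and each variable occurs in five clauses. An *incidence* is a clause together with one of its variables. In the $R$-fold clause-variable game, $R$ incidences are drawn uniformly and independently. One player sees the clauses and gives a satisfying assignment for each. The other sees the variables and gives a bit for each. They win if they agree on all $R$ incidences.

**Theorem 10 (Feige, 1998; Raz, 1998).** *There are a constant $\xi<1$ and a polynomial-time reduction from 3SAT to 3SAT-5 with the following properties. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas whose $R$-fold game has value at most $\xi^R$ for every $R$.*

Fix an output formula with $N$ variables. A *thread* is a sequence of $LR$ incidences, divided into $L$ groups of size $R$. For $0\le j\le L$, its *level-$j$ question* lists the clauses in its first $j$ groups and the variables in the others. There are $n_j=N^{LR}(5/3)^{jR}$ such questions, and each arises from equally many threads.

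An *answer* gives a satisfying assignment for each listed clause and a bit for each listed variable. Along a thread, an answer projects to every lower level by restriction.

In the unsatisfiable case, fix an answer to every question. For any $l<j$,
$$\Pr_{\text{thread}}[\text{the level-}j\text{ answer projects to the level-}l\text{ answer}]\le\xi^R.\tag{3}$$
Indeed, once all groups except the $j$-th are fixed, the two levels give strategies for the $R$-fold game.

### 5.2 The Construction

There are two variants. **Variant I** produces an ASRN instance and uses $q=2$ and $\nu=0$. **Variant II** produces an ODTN instance and uses a large constant $q$ and $\nu=\frac13$. Let $\zeta>0$ be a small constant with $1/\zeta$ an integer, and let $t=\ln^2N$. Asymptotic notation refers to $N\to\infty$ with $q$ and $\zeta$ fixed.

**Channels.** Let $q_0=2$, and let $q_j=q$ for $j\ge1$. We define channels $W_j(x|z)$ on $[q_j]$. Channel $W_0$ returns its input with probability $\nu$ and the other symbol otherwise. For $j\ge1$, channel $W_j$ returns a uniformly random symbol different from its input. Each $W_j$ is symmetric in $x$ and $z$. Put
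$$J_j=\sum_xW_j(x|z)\ln\big(q_jW_j(x|z)\big),\qquad a_j=\prod_{l<j}\Big(1-\frac1{q_l}\Big).$$
The value $J_j$ does not depend on $z$.

Let $L$ be the least integer with $a_L\le\zeta^2/t$. Set $w_j=a_jJ_j$ for $j<L$, and $w_L=\zeta$. Then $w_{\min}:=\min_jw_j$ is at least a positive constant times $1/t$. Let $h=t/(\zeta w_{\min})$, and let $R$ be the least integer with $h^2(L+1)^2\xi^R\le\zeta$. Both $L$ and $R$ are $O(\log\log N)$.

**Locations and slots.** Let $S=n_L/(\zeta^2w_{\min})$ and $s_j=\lceil\zeta Sw_j/n_j\rceil$. A *location* $u$ consists of a *block* in $[1/\zeta]$, a thread, and indices $k_j\in[s_j]$ for $0\le j\le L$. Its level-$j$ *slot* is the set of locations with the same block, the same level-$j$ question and the same $k_j$.

The level-$j$ slots partition the locations into $n_js_j/\zeta$ equal parts. Since $\zeta Sw_j/n_j\ge1/\zeta$,
$$Sw_j\ \le\ \#\{\text{level-}j\text{ slots}\}\ \le\ (1+\zeta)Sw_j.\tag{4}$$
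The *predecessors* of a level-$j$ slot are the level-$(j-1)$ slots that meet it.

**Tests.** A level-$0$ test consists of a level-$0$ slot and an answer to its question. For $j\ge1$, a level-$j$ test consists of a level-$j$ slot, an answer $\sigma$ to its question, and two further items for each predecessor $v$:

- a test with slot $v$ whose answer is the projection of $\sigma$;
- a *guess* in $[q_{j-1}]$.

All such objects are included as tests.

Let $e$ be a level-$j$ test whose slot contains $u$. Following the named tests through the slots of $u$ gives tests $e_{j-1},\dots,e_0$, with associated guesses $z_{j-1},\dots,z_0$. We call these tests the *chain* of $e$ at $u$.

**Scenarios.** A *key* $y$ assigns a symbol $y_e\in[q_j]$ to every test $e$ of each level $j<L$. Sample $Y=\lceil\exp((1+\zeta)t)\rceil$ keys uniformly and independently. There is one scenario $(u,y)$ for each location and each of the $Y$ samples. The prior is uniform.

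A test is *active* for $(u,y)$ if its slot contains $u$ and its chain at $u$ satisfies $y_{e_l}\ne z_l$ for every $l$.

**Outcomes.** A test $e$ of level $j<L$ returns a sample from $W_j(\cdot|y_e)$ if it is active, and a uniform symbol of $[q_j]$ otherwise. Tests of level $L$ are called *final*.

- In Variant I, final tests always return $1$. The function $f_{(u,y)}$ equals $1$ once a final test active for $(u,y)$ has been selected, and $0$ before. Thus $\varepsilon=1$, and every noisy entry is a fair coin.
- In Variant II, a final test returns the name of the scenario if it is active, and $\bot$ otherwise.

For every key, slot and answer, some test with that slot and answer is active throughout the slot. To build one, name such tests for the predecessors, by induction, and choose guesses that differ from their key symbols. Every scenario therefore has an active final test. So Variant I is feasible and Variant II is identifiable.

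### 5.3 The Gap

Let $w'=\sum_{j=1}^Lw_j$ and $\theta=(1+\nu)w_0+(1+2\nu)w'$. The following statements are proved in Appendix C.

**Lemma 11 (Completeness).** *If the formula is satisfiable, then $\mathrm{OPT}\le(1+\zeta)^2\,\theta S/2$.*

**Lemma 12 (Soundness).** *In the unsatisfiable case, with probability $1-o(1)$ over the keys, $\mathrm{OPT}\ge(1-6\zeta)^2\,tS/2$.*

**Theorem 13 (Hardness of Approximation).** *Under Assumption H, no randomized polynomial-time algorithm achieves either of the following.*

*(a) Ratio $0.7\ln m+O(1)$ for ASRN, even with $\varepsilon=1$, a uniform prior, binary outcomes and fair-coin noise.*

*(b) Ratio $1.1\ln m+O(1)$ for ODTN, even with a uniform prior.*

Define the *threshold* of a class of instances as the infimum of all $\alpha\ge0$ for which ratio $\alpha\ln m+O(1)$ is achievable in polynomial time.

**Corollary 14 (The Price of Noise).** *Fix $\beta\in[0,1]$ and $\gamma\ge0$. Under Assumption H:*

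*(a) ASRN with $r\le m^\beta$ and $1/\varepsilon\le m^\gamma$ has threshold between $\max\{0.7\beta,\gamma\}$ and $25\beta+14\gamma$.*

*(b) ODTN with $r\le m^\beta$ has threshold between $\max\{1,1.1\beta\}$ and $\max\{1,40\beta\}$.*

## Appendix A. Details for the ASRN Problem (Section 3)

### A.1 Proof of Lemma 1: Charging

Let $\sigma_j$ be the expected score of the $j$-th marked state visited, counted as $0$ if $V<j$. The hypothesis gives $\sum_{l\ge j}\sigma_l\le M\Pr[V\ge j]$. Summing over $j$ yields $\sum_jj\sigma_j\le M\,\mathbb E[V]$.

Apply validity at the $j$-th marked state with $b=j/(2M)$. This gives
$$\Pr[V\ge j]\le\frac{j\sigma_j}{2M}+\Pr\Big[V\ge1,\ C^*>\frac j{2M}\Big].$$
Summing over $j\ge1$, we get $\mathbb E[V]\le\frac12\mathbb E[V]+2M\,\mathbb E[C^*\mathbf 1\{V\ge1\}]$. Since $V\le n$, we may rearrange. ∎

### A.2 Proof of Lemma 2: Few Balanced Steps and Escapes

If $\rho=m$ there are no such steps, so assume $\rho=2r+1$. By the choice of $o_e$, every outcome eliminates at least $d(e)$ live scenarios. If there are $k\ge1$ balanced steps, then before the last one $2\le|A|\le m(1-1/K)^{k-1}$. Hence $k\le1+K\ln(m/2)\le K\ln m$.

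A scenario that survives an escape is either inconsistent with $o_e$ or noisy on $e$. So after an escape on an unbalanced element, the new live set $A'$ satisfies $|A'|\le|A|/K+r$. As $K\ge2$,
$$|A'|-2r\le(|A|-2r)/K.$$
The quantity $|A|-2r$ never increases, is at most $m$, and is at least $2$ before each step considered. The second bound follows. ∎

### A.3 Proof of Lemma 3: Stem Score

Let $e_1,\dots,e_b$ be the first $b$ elements of the stem, and suppose $C^*\le b$. Either some $e_l$ escapes, or $\Phi^*$ selects exactly these elements and (2) applies. In both cases
$$\sum_{l\le b}\big(\mathbf 1\{X_{e_l}\ne o_{e_l}\}+\Delta_{\bar i}(e_l,X_{e_l})\big)\ge1.$$
Taking expectations gives $\Pr_\psi[C^*\le b]\le\sum_{l\le b}(\lambda(e_l)+G(e_l))$. ∎

### A.4 Proof of Lemma 4: Opening

Let $k=K^2$. For a policy with cover time $C$, the quantity $\mathbb E[\min(C,k)]$ is the total visit probability of its nodes of depth less than $k$. Each such probability is computable from the node alone. Backward induction over the $(n|\Omega|)^{O(k)}$ possible nodes therefore minimizes this quantity. The minimum is at most $\mathrm{OPT}$, and it is at least $k\Pr[C>k]$ for the minimizing policy. ∎

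### A.5 Proof of Lemma 5: Information Score

Write $\kappa=\exp(1)$ and $g(x)=x\ln x-x+1$. Let $\phi$ equal $g$ on $[0,\kappa]$ and the tangent line $x-\kappa+1$ on $[\kappa,\infty)$. Then $\phi(1)=0$ and $\max\{0,x-\kappa+1\}\le\phi(x)\le g(x)$.

We claim that for every $x\ge0$ and every finitely supported random variable $\ell\ge0$ with mean $1$,
$$\mathbb E[\phi(x\ell)]-\phi(x)\le\kappa\,\mathbb E[\ell\ln\ell].\tag{5}$$
For $x\le\kappa$, the left side is at most $\mathbb E[g(x\ell)]-g(x)=x\,\mathbb E[\ell\ln\ell]$. For $x\ge\kappa$, it equals $\mathbb E[\phi_0(x\ell)]$, where $\phi_0(x)=\phi(x)-(x-\kappa+1)$. Since $\phi_0$ is non-increasing, this is largest at $x=\kappa$. This proves (5).

Now run $\Phi^*$ for $b$ steps on independent outcomes drawn from the distributions $Q_e$. Denote this probability measure by $Q$ and the observed pairs by $(e_l,x_l)$. For $i\in A$, let
$$\Lambda_i=\prod_{l\le b}\frac{P_{i,e_l}(x_l)}{Q_{e_l}(x_l)},$$
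and let $D_i$ be the event that $f_i$ equals $1$ on these pairs. Since $p_i>0$, each $P_{i,e}$ is absolutely continuous with respect to $Q_e$. Hence
$$\Pr\nolimits_\psi[C^*\le b\mid\bar i=i]=\mathbb E_Q[\Lambda_i\mathbf 1_{D_i}]\le\mathbb E_Q[\phi(\Lambda_i)]+(\kappa-1)Q(D_i).$$
Apply (5) to each successive factor of $\Lambda_i$, and apply (2) to $D_i$. The right side is then at most
$$\mathbb E_Q\sum_{l\le b}\Big(\kappa\,\mathrm{KL}(P_{i,e_l}\|Q_{e_l})+(\kappa-1)\sum_oQ_{e_l}(o)\Delta_i(e_l,o)\Big).$$

For distributions $P$ and $P'$, we have $P'\le2P+2(\sqrt P-\sqrt{P'})^2$ pointwise. We also have the standard inequality $\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2\le\mathrm{KL}(P\|P')$. As $\Delta_i\in[0,1]$, it follows that
$$\sum_oQ_e(o)\Delta_i(e,o)\le2\sum_oP_{i,e}(o)\Delta_i(e,o)+2\,\mathrm{KL}(P_{i,e}\|Q_e).$$
The measure $Q$ does not depend on $i$, so we may average over $i\sim p$ inside the expectation:
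$$\Pr\nolimits_\psi[C^*\le b]\le\mathbb E_Q\sum_{l\le b}\big((2\kappa-2)G(e_l)+(3\kappa-2)I(e_l)\big).$$
Finally, $2\kappa-2<\frac72$ and $3\kappa-2<\frac{25}4$. ∎

### A.6 Proof of Lemma 6: Total Gains

The quantity $I(e)$ is the mutual information between $\bar i$ and $X_e$ at the current state. Conditioning also on whether the target is now covered can only lower the expected entropy. So if $H$ denotes entropy and $p'$ the posterior at the next state,
$$I(e)\le H(p)-\mathbb E\big[H(p')\mathbf 1\{\text{target still uncovered}\}\big].$$
These bounds telescope to at most $\ln|A(\psi)|$.

The expected sum of $G$ equals the expected sum of the realized values $\Delta_{\bar i}$. A step that reduces $1-f_{\bar i}$ from $x$ to $x'>0$ contributes $1-x'/x\le\ln(x/x')$, and the last step contributes $1$. Every positive value of $1-f_{\bar i}$ is at least $\varepsilon$, because the remaining elements close the gap. This gives $1+\ln\frac1\varepsilon$. In ODTN, $1-f_{\bar i}=(|A|-1)/(m-1)$ at every visited state, which gives the last claim. ∎

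### A.7 Proof of Theorem 7

By Lemmas 2 and 4, the opening and the balanced steps together cost at most $(1+\frac{\ln m}K)\mathrm{OPT}$ in expectation.

Mark every other state, and give it the score that the algorithm maximizes there. These scores are valid by Lemmas 3 and 5. Information gain enters the score only when $|A|\le\rho$. The expected sum of $\lambda(e)$ over the remaining marked steps of Stage 1 equals the expected number of escapes in those steps. So by Lemmas 2 and 6, Lemma 1 applies with
$$M=\tfrac72\big(1+\ln\tfrac1\varepsilon\big)+(1+\log_Km)+\tfrac{25}4\ln\rho.$$
The ratio is at most $1+\frac{\ln m}K+4M$. Choose $K$ with $\frac1K+\frac4{\ln K}\le\delta$.

Exact logarithms are not needed. Taking $b=n$ shows that valid scores are at least $1/n$. So polynomial precision finds an element whose score is within $1\%$ of the maximum. Its score is still valid, by the slack in the last line of A.5. ∎

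## Appendix B. Analysis of the ODTN Problem: Proof of Theorem 9

As before, the opening and the balanced steps cost at most $(1+\frac{\ln m}K)\mathrm{OPT}$. Let $F$ be the event that a test is selected in Stage 3.

We use the following observation twice. If two hypotheses are consistent with the first $b$ pairs of the stem, then $\Phi^*$ cannot finish within $b$ steps without an escape. In that case
$$\Pr\nolimits_\psi[C^*\le b]\le b\lambda.\tag{6}$$
The condition holds for every integer $b<B$, because these pairs eliminate at most $bd<|A|-1$ live hypotheses.

**Escape steps.** We claim that $\lambda/\eta^2$ is valid at an escape step. It suffices to prove (6) for integers $b\le n$ with $b\lambda<\eta^2$. There are two cases.

- If $\lambda B>\eta$, then $b<B$.
- Otherwise $\max_ip_i<1-\eta^2$. The first $b$ pairs of the stem occur with probability at least $1-b\lambda>\max_ip_i$. So at least two hypotheses are consistent with them.

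This proves the claim. By Lemmas 1 and 2, escape steps cost at most $4\eta^{-2}(1+\log_Km)\,\mathrm{OPT}$.

**Covering steps.** Fix the state $\psi$ of a covering step, and let $i$ satisfy $p_i\ge1-\eta^2$. Applying (6) with $b=\lceil B\rceil-1$ gives $\Pr_\psi[C^*<B]\le\eta$.

In ODTN, termination is determined by the observations, so $p$ is the ordinary posterior. Thus $1-p_i$, stopped at termination, is a nonnegative martingale. By Doob's maximal inequality, it ever exceeds $\eta$ with probability at most $\eta$. If it never does, then Stage 2, if reached, chooses $i$ and runs to termination. Hence $\Pr_\psi[F]\le\eta$, and
$$1-2\eta\le\Pr\nolimits_\psi[F^c,\ C^*\ge B]\le\mathbb E_\psi\big[\mathbf 1_{F^c}\,C^*/B\big].\tag{7}$$

On any run, the sum of $1/B$ over the covering steps is at most $1+\ln(m/\rho)$. Indeed, the last one contributes at most $1$. Every earlier one leads to a live set $A'$ with $\rho+1\le|A'|\le|A|-d$, so it contributes
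$$\frac d{|A|-1}\le\ln\frac{|A|-1}{|A'|-1},$$
and these logarithms sum to at most $\ln(m/\rho)$.

Multiply (7) by the probability of visiting $\psi$ and sum over $\psi$. The expected number of covering steps is at most
$$\frac{1+\ln(m/\rho)}{1-2\eta}\ \mathbb E[C^*\mathbf 1_{F^c}].\tag{8}$$

**Stage 2.** Let $V$ be the number of tests in this stage. Condition on its starting state $\psi$, which determines $i$, and on $\bar i=i$. The unselected tests then eliminate independent random subsets of $A(\psi)\setminus\{i\}$, whose union is this whole set.

Stage 2 is an initial segment of the greedy policy for this covering instance. Running $\Phi^*$, with the outcomes in $\psi$ supplied for free, is a feasible policy for it. By Theorem 8,
$$\mathbb E_\psi[V\mathbf 1\{\bar i=i\}]\le(1+\ln\rho)\,\mathbb E_\psi[C^*].$$
Each test of this stage is selected at a state with $p_i\ge1-\eta$, so the left side is at least $(1-\eta)\mathbb E_\psi[V]$. Averaging over $\psi$, Stage 2 costs at most $\frac{1+\ln\rho}{1-\eta}\mathrm{OPT}$.

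**Stage 3.** By Lemmas 5 and 6, Lemma 1 applies to this stage with $M=\frac72(1+\ln\rho)+\frac{25}4\ln\rho$. Its expected cost is at most
$$(14+39\ln\rho)\ \mathbb E[C^*\mathbf 1_F].\tag{9}$$

**Total.** The expectations in (8) and (9) add up to $\mathrm{OPT}$. So the ratio is at most
$$1+\frac{\ln m}K+\frac{4(1+\log_Km)}{\eta^2}+\frac{1+\ln\rho}{1-\eta}+\max\Big\{\frac{1+\ln(m/\rho)}{1-2\eta},\ 14+39\ln\rho\Big\}.$$
Since $1/(1-2\eta)\le1+4\eta$, the last two terms sum to at most $\max\{\ln m,40\ln\rho\}+4\eta\ln m+O(1)$. Take $\eta=\delta/8$, and take $K$ with $\frac1K+\frac4{\eta^2\ln K}\le\frac\delta2$. ∎

## Appendix C. Details of the Reduction (Section 5)

### C.1 Size of the Instance

Each $s_j$ is $2^{O(LR)}$. Hence $S$ and the number of locations are both $\exp(O(LR\ln N+L^2R))=\exp(o(t))$. It follows that
$$\ln m=(1+\zeta+o(1))\,t.\tag{10}$$

A level-$j$ slot has $3^Rs_{j-1}=2^{O(LR)}$ predecessors. So a test is described by its slot and a tree with $2^{O(L^2R)}$ nodes, each holding $O(LR)$ bits. As $L^2R=O((\log\log N)^3)$, we get $\ln n=N^{o(1)}$. The whole instance can be written down in time $2^{N^{o(1)}}$.

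### C.2 Proof of Lemma 11: Completeness

Take all answers from one satisfying assignment. In the *first pass*, process the blocks in order. Within a block, go through levels $0,\dots,L$ and select one test per slot. This test names the tests already selected for the predecessors, and it uses their observed outcomes as its guesses.

Let $(u,y)$ be the target, and let $e_0,\dots,e_L$ be the tests selected in the slots of $u$. The test $e_0$ is active, and with probability $1-\nu$ its outcome differs from $y_{e_0}$. In that case $e_1$ is active. An active test of level $1\le j<L$ never returns its own key symbol. By induction $e_L$ is active, and the run ends in the block of $u$.

If the first pass fails, the outcome of $e_0$ was $y_{e_0}$. Make a *second pass* through the blocks, on levels $1,\dots,L$. It names the same level-$0$ tests but reverses the guesses for them, and otherwise proceeds as before. All of its tests are new. The same induction shows that it ends in the block of $u$.

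By (4), the full passes have lengths at most $(1+\zeta)S(w_0+w')$ and $(1+\zeta)Sw'$. The first pass fails with probability $\nu$ for every target, and the target's block is uniform. So the expected fraction of the last pass that is performed is at most $(1+\zeta)/2$. The expected cost is therefore at most
$$(1+\zeta)^2S\Big[\frac{1-\nu}2(w_0+w')+\nu(w_0+w')+\frac\nu2w'\Big]=(1+\zeta)^2\,\frac{\theta S}2.\qquad∎$$

### C.3 Proof of Lemma 12: Soundness

A *transcript* $\tau$ is a set of at most $St$ tests, with a symbol $x_e\in[q_j]$ for each of its tests $e$ of level $j<L$. In Steps 1 and 2 we fix a transcript.

**Step 1: Most locations are clean.** Call $u$ *clean* if no test of $\tau$ whose slot contains $u$ has a member of its chain at $u$ in $\tau$. We show that at most a $2\zeta$ fraction of the locations are not clean.

By (4), a uniform location lies in the slots of at most $t/w_{\min}$ tests of $\tau$ in expectation. By Markov's inequality, this number exceeds $h$ for at most a $\zeta$ fraction of the locations.

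For each slot independently, pick a uniformly random test of $\tau$ with that slot and take its answer. If there is no such test, take any answer. Say that a location *agrees* if the answer at one of its slots projects to the answer at one of its lower slots.

Once the block and the indices $k_j$ are fixed, these picks give an answer to every question. So by (3), at most an $(L+1)^2\xi^R$ fraction of the locations agree. On the other hand, a location that is not clean and lies in the slots of at most $h$ tests agrees with probability at least $h^{-2}$. The fraction of such locations is therefore at most $h^2(L+1)^2\xi^R\le\zeta$.

**Step 2: Information grows slowly.** For any location $u$ and any key $y$, sampled or not, define
$$\Lambda(u,y)=\prod_e q_jW_j(x_e|y_e).$$
The product is over the non-final tests $e\in\tau$ active for $(u,y)$, and $j$ denotes the level of $e$. Also let
$$Z(u,y)=\Lambda(u,y)\cdot\mathbf 1\{\Lambda(u,y)\le\exp(t),\text{ and no final test of }\tau\text{ is active}\}.$$

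Define a probability measure $\mu$ on pairs $(u,y)$ as follows. Draw $u$ uniformly, and then draw the symbols of $y$ level by level. Whether a test is active depends only on $u$ and on lower levels. If $e\in\tau$ is active, draw $y_e$ from $W_j(x_e|\cdot)$, which is a distribution by symmetry. Otherwise draw $y_e$ uniformly. The density of $\mu$ with respect to the uniform measure is exactly $\Lambda$.

Under $\mu$, the symbols of tests outside $\tau$ are independent and uniform. So at a clean location in its slot, a level-$j$ test $e\in\tau$ is active with probability exactly $a_j$. By (4),
$$\mu(u\text{ is clean and }e\text{ is active})\le\frac{a_j}{Sw_j}.\tag{11}$$
Summing (11) over the final tests of $\tau$ gives at most $ta_L/\zeta\le\zeta$.

For a non-final test, the logarithm of its factor in $\Lambda$ has mean $J_j$, conditional on the event in (11). Since $w_j=a_jJ_j$,
$$\mathbb E_\mu[\mathbf 1\{u\text{ clean}\}\ln\Lambda]\le|\tau|/S.$$
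The negative part of $\ln\Lambda$ has $\mu$-expectation at most $1$, because $-x\ln x\le1$ on $[0,1]$. Markov's inequality, applied to the positive part, gives
$$\mu(u\text{ clean},\ \ln\Lambda>t)\le\frac{|\tau|/S+1}t.$$
The mean of $Z$ under the uniform measure is the $\mu$-probability of the event in its definition. Combining the bounds above with Step 1, for large $N$,
$$\mathbb E_{\text{uniform}}[Z]\ge1-\frac{|\tau|}{St}-\frac1t-3\zeta\ge1-\frac{|\tau|}{St}-4\zeta.$$

**Step 3: The sampled keys suffice.** Let $\bar Z_\tau$ be the average of $Z$ over the $m$ scenarios. It is an average of $Y$ independent, identically distributed variables in $[0,\exp(t)]$, each with mean at most $1$. By the multiplicative Chernoff bound, it falls more than $\zeta$ below its mean with probability at most $\exp(-\zeta^2\exp(\zeta t)/2)$.

By C.1, there are at most $(nq+1)^{St}=\exp(\exp(o(t)))$ transcripts. So with probability $1-o(1)$, all of them satisfy
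$$\bar Z_\tau\ge1-\frac{|\tau|}{St}-5\zeta.\tag{12}$$

**Step 4: Every policy is slow.** Assume (12). Fix a deterministic policy and an integer $0\le T<(1-6\zeta)St$. Run the policy for up to $T$ steps on artificial outcomes. Non-final tests return uniform symbols. Final tests return $1$ in Variant I and $\bot$ in Variant II. Let $U(\tau)$ be the probability that this run produces $\tau$.

Now let the true target be $(u,y)$, and suppose no final test of $\tau$ is active for it. Then the real run produces $\tau$ with probability $U(\tau)\Lambda(u,y)$. Such a run has not finished:

- In Variant I, no active final test has been selected.
- In Variant II, (12) gives $\bar Z_\tau>\zeta\ge\exp(t)/m$ for large $N$. Hence at least two scenarios have $Z>0$, and both are consistent with the observations.

The cover time $C$ therefore satisfies
$$\Pr[C>T]\ge\sum_\tau U(\tau)\bar Z_\tau\ge1-6\zeta-\frac T{St}.$$
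Summing over $T$ and comparing with an integral gives $\mathbb E[C]\ge(1-6\zeta)^2St/2$. ∎

### C.4 Proof of Theorem 13

For $j\ge1$ we have $a_j=\frac12(1-\frac1q)^{j-1}$ and $J_j=\ln\frac q{q-1}$. Hence
$$w'\le\frac q2\ln\frac q{q-1}+\zeta.$$

In Variant I, $w_0=\ln2$. So $\theta\le2\ln2+\zeta$, and $2\ln2<1/0.7$.

In Variant II, $w_0=\frac53\ln2-\ln3<0.05664$. As $q\to\infty$ and $\zeta\to0$, our bound on $\theta$ tends to
$$\tfrac43w_0+\tfrac56<0.9089<1/1.1.$$

By (10), the ratio between the bounds of Lemmas 12 and 11 is
$$\frac{(1-6\zeta)^2}{(1+\zeta)^2(1+\zeta+o(1))}\cdot\frac{\ln m}\theta.$$
For suitable constants $\zeta$ and $q$, the coefficient of $\ln m$ exceeds $0.7$ in Variant I and $1.1$ in Variant II, in each case by a positive constant.

Suppose an algorithm as in the theorem exists. Build the instance and simulate the algorithm on $\mathrm{poly}(n)$ independent draws of $(\bar i,X)$. Cover times are at most $n$, so with high probability this estimates its expected cost to within $1$. The estimate distinguishes the satisfiable case from the unsatisfiable case. By C.1 the total time is $2^{N^{o(1)}}$, which contradicts Assumption H. ∎

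### C.5 Proof of Corollary 14

The upper bounds are Theorems 7 and 9.

For the lower bounds involving $\beta>0$, pad a hard instance with $m_0$ scenarios to $m=\lceil m_0^{1/\beta}\rceil+1$ scenarios. The new scenarios have deterministic entries and total prior $\frac12$. Add one element that covers all new scenarios in Variant I, or reveals their names in Variant II. On old scenarios it has a constant outcome and covers nothing.

Now $r\le m_0\le m^\beta$, and the new optimum lies between $\frac12\mathrm{OPT}$ and $\frac12\mathrm{OPT}+1$. Since $S\to\infty$, the gap in C.4 changes by a factor $1-o(1)$. Also $\ln m_0=(\beta-o(1))\ln m$. This gives the bounds $0.7\beta$ and $1.1\beta$.

The remaining bounds are standard. For each fixed $\alpha<1$, set cover on $k$ points is NP-hard to approximate within $\alpha\ln k$ (Dinur and Steurer, 2014).

- For ASRN with $\gamma>0$, take $\lceil k^{1/\gamma}\rceil$ identical noiseless scenarios whose function is the fraction of points covered. Then $1/\varepsilon\le k\le m^\gamma$, and the problem is set cover.
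- For ODTN, we follow Chakaravarthy et al. (2011). Take the $k$ points as hypotheses, and add one hypothesis that lies in no set and has prior $1-k^{-2}$. The tests are membership in the given sets and in the singletons of the $k$ points. The tests on the path of the added hypothesis yield a cover of no larger size. The optimum is at most the minimum cover size plus $1/k$.

These reductions give the lower bounds $\gamma$ and $1$, respectively. ∎
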